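# On the Galois Groups of Linear Optimization over the Set of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the Galois group of the problem of minimizing a generic linear function over the set $\mathcal E_{n\times n}$ of correlation matrices, which is the semidefinite relaxation of max-cut. For almost all integer costs, either the relaxation is exact, or the optimal value has degree at least $2^{n-7}$ and its Galois group is the full symmetric group. In the largest possible rank the degree is at least $n^{n/2}e^{-O(n)}$. An exponential obstruction exists on every graph: if some block has $b\ge6$ nodes, there are integer weights whose optimal value cannot be reached by successively solving equations of degree less than $2^{b-4}$. These weights can be taken nonnegative if the block is not bipartite. As an application, we list the graphs on which the relaxation is solvable by radicals for all rational weights.

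*AMS Subject Classification:* 90C22, 12F10, 14N10, 90C27.
*Keywords and Phrases:* correlation matrix, elliptope, max-cut, Galois group, monodromy, solvability by radicals.

## 1 Introduction

The **elliptope** is the convex set

$$\mathcal E_{n\times n}:=\{X\in\mathbb R^{n\times n}\mid X\succeq0,\ x_{11}=\dots=x_{nn}=1\}$$

of correlation matrices. Its members of rank one are the **cut matrices** $\sigma\sigma^T$, $\sigma\in\{-1,1\}^n$. A **cost matrix** is a symmetric matrix $C$ with zero diagonal. For real $C$, put

$$\varphi(C):=\min\{\langle C,X\rangle\mid X\in\mathcal E_{n\times n}\},$$

and let $F_C$ be the face on which the minimum is attained. We start from two known results.

**Theorem 1.1** [LT94] *The ranks of the extreme points of $\mathcal E_{n\times n}$ are the integers $r\ge1$ with $\binom{r+1}2\le n$.*

**Theorem 1.2** [LP95, LP96] *A matrix $X\in\mathcal E_{n\times n}$ lies in $F_C$ if and only if there is a diagonal matrix $D$ such that $Z:=C+D$ satisfies $Z\succeq0$ and $ZX=0$.*

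If $J$ is the all ones matrix, then $\frac14(\langle C,J\rangle-\varphi(C))$ is the bound of [DP93, GW95] for the maximum cut with weights $c_{ij}$. Laurent and Poljak [LP96, end of Section 5] asked whether a description like Theorem 1.2 allows one to find a member of $F_C$ by algebraic means, without an optimization algorithm. They did not fix a model of computation. We allow any finite number of arithmetic operations, comparisons and extractions of roots of polynomials, and we ask how large the degrees of these polynomials must be. This model covers exact computations of kernels, eigenvalues and eigenvectors.

Galois theory was applied to geometric optimization by Bajaj [Ba88], and recently to a small semidefinite program from quantum optics in [KK26]. The largest degree needed in a tower of equations is studied by Duff [Du25] under the name of Galois width. The algebraic degree of a semidefinite program with *generic* constraints was found in [NRS10, BR09]; the constraints of the elliptope are not generic. The costs with an optimum of rank one are described in [CHS20], where the regions of higher rank are proposed for study. In rank two, our critical equations are the lossless power flow equations with zero injections, which are solved by numerical monodromy in [LBL20]. For a cycle they describe polygons inscribed in a circle, and the Galois theory of inscribed pentagons is treated in [Va04].

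This paper answers the question of Laurent and Poljak in the above model. Section 2 collects the tools. In Section 3 we prove that, for a generic cost and every admissible rank $r\ge2$, the Galois group of the critical points of rank $r$ is the full symmetric group. Section 4 estimates its degree. In Section 5 we turn to costs supported by an arbitrary 2-connected graph with $b\ge6$ nodes, and find an alternating group of degree at least $2^{b-4}$ as a quotient of a subgroup of the Galois group. The reason is that exponentially many cut matrices lie on one irreducible curve of critical points. Section 6 gives the consequences for exact optimization. In Section 7 we treat $\mathcal E_{4\times4}$ and complete the list of graphs that admit a solution by radicals.

The results concern exact solutions only. The integer weights come from Hilbert's irreducibility theorem, and we do not bound their size.

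## 2 Some basic facts

Transposes, the product $u\cdot v:=u^Tv$ and $\langle A,B\rangle:=\operatorname{Tr}(AB)$ involve no complex conjugation. The rows of matrices $U,V,W$ are written as vectors $u_i,v_i,w_i$. The diagonal part of $M$ is $\operatorname{Diag}(M)$. "Generic" means outside a proper algebraic subset.

**Lemma 2.1** *Let $W,W'\in\mathbb C^{n\times k}$ with $\operatorname{rank}W=k$. There is a symmetric $Z$ with $ZW=W'$ if and only if $W^TW'$ is symmetric. The solutions then form an affine space of dimension $\binom{n-k+1}2$. If moreover $W=(V\ U)$, $W'=(0\ U')$ and $U^TU'$ is nonsingular, then the kernel of a generic solution is the range of $V$.*

*Proof.* View $Z$ as a bilinear form, in a basis that starts with the columns of $W$. Its first $k$ rows and columns are prescribed, and the remaining block is free. □

### 2.1 Optimal faces

If $Z-C$ is diagonal, $ZX=0$ and $X$ has unit diagonal, then

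$$Z=C-\operatorname{Diag}(CX).\tag{2.2}$$

**Lemma 2.3** *Let $X=VV^T\in F_C$, where $V\in\mathbb R^{n\times r}$ has rank $r$. Suppose that $Z$ has corank $r$ and that the matrices $v_iv_i^T$ span the symmetric $r\times r$ matrices. Then $X$ is the only symmetric matrix with unit diagonal that is annihilated by $Z$, and $F_C=\{X\}$. The same hypotheses hold for every real cost near $C$, with an optimum near $X$.*

*Proof.* A symmetric matrix annihilated by $Z$ has the form $VRV^T$, and the equations $v_i^TRv_i=1$ force $R=I$. Every $X'\in F_C$ satisfies $\langle Z,X'\rangle=0$, hence $ZX'=0$.

Let $C'$ be near $C$. By compactness, every $X'\in F_{C'}$ is near $X$, and by (2.2) its matrix $Z'$ is near $Z$. So $\operatorname{rank}X'\ge r$ and $\operatorname{rank}Z'\ge n-r$, and equality holds because $Z'X'=0$. The spanning condition is open. □

### 2.2 Galois groups

The Galois group of a finite extension, or of an algebraic element, means that of its normal closure. A **section** of a group is a quotient of a subgroup. We write $\mathfrak S_d$ and $\mathfrak A_d$ for the symmetric and alternating groups. A property holds for **almost all** $c\in\mathbb Z^N$ if the proportion of exceptions in $[-M,M]^N$ tends to $0$ as $M\to\infty$. We use four standard facts.

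**(G1)** [Se92, Chapter 3] If $P\in\mathbb Q(c)[T]$ is irreducible, then for almost all integer values of $c$ the specialized polynomial is irreducible and has the same Galois group.

**(G2)** [Ha79] For a dominant map between irreducible complex varieties of equal dimension, the Galois group of the extension of function fields is the monodromy group of a generic fiber.

**(G3)** [Se79, Chapter I] Let $L/K$ be a finite extension, with a discrete valuation of $L$ whose residue field has characteristic $0$. The Galois group of the residue extension is a section of that of $L/K$.

**(G4)** (Uniform position [ACGH85, Chapter III].) Let $k$ be algebraically closed of characteristic $0$, and let $\Psi\in k[x,y]$ be irreducible of degree $d$. For indeterminates $\alpha,\beta$, the polynomial $\Psi(x,\alpha+\beta x)$ has Galois group $\mathfrak S_d$ over $k(\alpha,\beta)$.

Call a number **$d$-solvable** if it lies in a tower $\mathbb Q=K_0\subseteq\dots\subseteq K_s$ with $[K_j:K_{j-1}]\le d$ for all $j$.

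**Lemma 2.4** *Let $d\ge5$. If $\mathfrak A_d$ is a section of the Galois group of an algebraic number, then this number is neither $(d-1)$-solvable nor expressible by radicals.*

*Proof.* Take normal closures in a tower with steps of degree less than $d$. The group of each new step embeds in a product of copies of $\mathfrak S_{d-1}$. A simple section of a group is a section of any given normal subgroup or of the corresponding quotient. So $\mathfrak A_d$ would be a section of the smaller group $\mathfrak S_{d-1}$, which is impossible. Finally, $\mathfrak A_d$ is not solvable. □

### 2.3 Critical pairs

From here to the end of Section 4, we assume

$$r\ge2,\qquad m:=\binom{r+1}2\le n,\qquad N:=\binom n2 .$$

A **critical pair** of rank $r$ is a pair $(X,Z)$ of complex symmetric matrices such that $X$ has rank $r$ and unit diagonal, and $ZX=0$. Its cost is

$$\pi(X,Z):=Z-\operatorname{Diag}(Z)\in\mathbb C^N .$$

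We can write $X=VV^T$, where $V\in\mathbb C^{n\times r}$ is unique up to the free action of $O(r,\mathbb C)$. The rows of $V$ lie on the smooth irreducible quadric $v\cdot v=1$. By Lemma 2.1, the critical pairs form a smooth irreducible variety of dimension

$$n(r-1)-\binom r2+\binom{n-r+1}2=N .$$

A tangent vector is a pair $(U,\dot Z)$ with

$$u_i\cdot v_i=0\quad(1\le i\le n),\qquad \dot ZV+ZU=0,\tag{2.5}$$

taken modulo the pairs $(VA,0)$ with $A$ skew-symmetric. It lies in the kernel of $d\pi$ exactly when $\dot Z$ is diagonal.

Let $\mathcal V$ be the set of those $V$ with rows on the quadric for which any $r$ of the $v_i$, and any $m$ of the $v_iv_i^T$, are linearly independent. This set is open and dense, and it has real points. Let $\mathcal N$ be the dense open set of critical pairs with $V\in\mathcal V$ and $Z$ of corank $r$. As in Lemma 2.3, a pair in $\mathcal N$ is determined by $Z$.

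**Lemma 2.6** *There is a nonempty open cone of costs with positive off-diagonal entries for which $F_C$ is a single matrix of rank $r$. In particular, $\pi$ is dominant.*

*Proof.* Take a real $V\in\mathcal V$. Since $n>r$ and any $r$ rows are independent, some $w\in\ker V^T$ has no zero entry. After changing the signs of some rows, we have $w>0$. Let $P$ be the orthogonal projection onto $\ker V^T$. For small $\epsilon>0$, the matrix $Z:=ww^T+\epsilon P$ has positive entries. Apply Theorem 1.2 and Lemma 2.3. □

Let $\delta(n,r)$ denote the degree of $\pi$, i.e., the number of critical pairs of rank $r$ with a given generic cost. We also write $\varphi$ for the function $\langle C,X\rangle$ on $\mathcal N$. Since $\langle C,dX\rangle=\langle Z,dX\rangle=0$, each local branch satisfies

$$\partial\varphi/\partial c_{ij}=2x_{ij}\qquad(i<j).\tag{2.7}$$

Every algebraic extension of $\mathbb Q(c)$ is closed under the derivations $\partial/\partial c_{ij}$. So, by (2.7) and (2.2), all entries of $X$ and $Z$ belong to $\mathbb Q(c)(\varphi)$.

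## 3 The Galois group of the critical pairs of $\mathcal E_{n\times n}$

**Theorem 3.1** *Let $r\ge2$ and $\binom{r+1}2\le n$. The critical value $\varphi$ of rank $r$ has degree $\delta(n,r)$ and Galois group $\mathfrak S_{\delta(n,r)}$, both over $\mathbb C(c)$ and over $\mathbb Q(c)$.*

We follow the plan of Harris [Ha79]: the monodromy group is doubly transitive and contains a transposition. The main difficulty is to show that, where two critical pairs merge, no others are permuted, including those that tend to infinity.

**Proposition 3.2** *If $\delta(n,r)\ge2$, the monodromy group of $\pi$ is doubly transitive.*

*Proof.* We show that the ordered pairs of distinct points of $\mathcal N$ with the same generic cost form an irreducible variety.

Let $(VV^T,Z)$ and $(V'V'^T,Z')$ be two such points. Then $\Delta:=Z-Z'$ is a nonzero diagonal matrix, and

$$ZV=0,\qquad ZV'=\Delta V',\qquad V^T\Delta V'=0.\tag{3.3}$$

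Let $S$ be the support of $\Delta$. Restricted to the rows in $S$, the matrices $V$ and $\Delta V'$ both have rank $\min(r,|S|)$, and their ranges are orthogonal. Hence $|S|\ge2r$. A vector in the ranges of both $V$ and $V'$ is annihilated by $\Delta$, so it vanishes on $S$ and is zero. Thus $(V\ V')$ has rank $2r$. By Lemma 2.1, for every triple $(V,V',\Delta)$ with this rank condition and $V^T\Delta V'=0$, the solutions $Z$ of (3.3) form an affine space of dimension $\binom{n-2r+1}2$.

We now parametrize the triples. For $i\in S$ put $w_i:=\Delta_{ii}v_i'$. The pairs $(V,W)$ with $\sum_{i\in S}v_iw_i^T=0$ form a vector bundle of rank $r(|S|-r)$ over $\mathcal V$. We recover $\Delta$ and $v_i'$ $(i\in S)$ from

$$\Delta_{ii}^2=w_i\cdot w_i\neq0,\qquad v_i'=w_i/\Delta_{ii}.$$

The other rows of $V'$ vary on the quadric. After dividing by the two orthogonal groups, the pairs of points with support $S$ have dimension at most

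$$n(r-1)+r(|S|-r)+(n-|S|)(r-1)+\binom{n-2r+1}2-2\binom r2=N-(n-|S|).$$

So only $S=\{1,\dots,n\}$ occurs for a generic cost.

It remains to check that adjoining the square roots of the $n$ functions $q_i:=w_i\cdot w_i$ gives an irreducible cover of the vector bundle. Fix $V$. The columns of $W$ vary freely in $\ker V^T$. Any two coordinate functions are independent on $\ker V^T$, because $n-2\ge r$ and any $r$ rows of $V$ are independent. So each $q_i$ is a quadratic form of rank $r\ge2$, and any two of these forms depend on independent sets of variables. They are therefore squarefree and pairwise coprime, and no nonempty product of distinct $q_i$ is a square. By Kummer theory the cover is irreducible. Our variety is the image of an open subset of an affine bundle over this cover. □

To find a transposition when $n=m$, we must enlarge $\mathcal N$. In that case let $\mathcal M$ be the variety of all symmetric matrices $Z$ of corank $r$. It is smooth and irreducible of dimension $N$, the map $(X,Z)\mapsto Z$ is birational onto it, and $\pi$ is defined on it. When $n>m$, put $\mathcal M:=\mathcal N$.

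Suppose that $\ker d\pi$ is a line at some point of $\mathcal M$. A **normal** at this point is a nonzero symmetric matrix $Y$ with zero diagonal that is orthogonal to the image of $d\pi$. The point is a **fold** if $\langle Y,\ddot Z\rangle\ne0$ along a curve tangent to the kernel. Near a fold, $\pi$ reads $(\tau,y)\mapsto(\tau^2,y)$ in suitable coordinates.

**Lemma 3.4** *Let $(n,r)\ne(3,2)$. There is a fold in $\mathcal M$ with a normal $Y$ as follows.*

*(i) If $n>m$, then $Y=UV^T+VU^T$ with $\operatorname{rank}(V\ U)=2r$, no off-diagonal entry of $Y$ is zero, and $ZY+\Lambda X=0$ for a nonsingular diagonal matrix $\Lambda$.*

*(ii) If $n=m$, then $ZY=0$ and no row of $Y$ is zero.*

*The same holds at all nearby points where $d\pi$ is singular.*

*Proof.* (i) Let $(U,\Lambda)$ be a solution of (2.5) with $\dot Z=\Lambda$ diagonal. If $\Lambda=0$, then $U=VA$ with $v_i^TAv_i=0$ for all $i$, so $A$ is skew-symmetric and the tangent vector is zero. Hence the singular locus of $d\pi$ is the image in $\mathcal N$ of

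$$\mathcal R:=\{(V,\Lambda,U,Z)\mid (VV^T,Z)\in\mathcal N,\ \Lambda\ne0\text{ diagonal},\ u_i\cdot v_i=0,\ ZU=-\Lambda V\}.$$

**Claim 3.5** *$\mathcal R$ is nonempty and irreducible, of dimension $N+r(r-1)$.*

*Proof.* On $\mathcal R$ we have $V^T\Lambda V=0$. This confines $\Lambda$ to a space of dimension $n-m$, whose nonzero members have more than $m$ nonzero entries. So $\Lambda V$ has rank $r$, and therefore $(V\ U)$ has rank $2r$. Also, $U^T\Lambda V$ is symmetric.

Fix $V$ and $\Lambda$, and let $T:=\{U\mid u_i\cdot v_i=0\text{ for all }i\}$. The map $U\mapsto U^T\Lambda V$ sends $T$ onto the matrices of trace zero. Indeed, if $\sum_i\Lambda_{ii}u_i^TAv_i$ vanishes on $T$, then each $v_i$ with $\Lambda_{ii}\ne0$ is an eigenvector of $A$. There are more than $r$ such vectors, in general position, so $A$ is scalar.

Thus the symmetry of $U^T\Lambda V$ defines a subspace $T'\subseteq T$ of codimension $\binom r2$. For generic $U\in T'$ the matrix $U^T\Lambda V$ is nonsingular, as $r\ge2$. Then $(V\ U)$ has rank $2r$, and Lemma 2.1 supplies a matrix $Z$ of corank $r$. So $\mathcal R$ is nonempty, and it is built from $\mathcal V$ by taking affine bundles and open subsets. Its dimension is

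$$n(r-1)+(n-m)+n(r-1)-\binom r2+\binom{n-2r+1}2=N+r(r-1).\qquad\square$$

Over a point with $\dim\ker d\pi=k\ge1$, the fiber of $\mathcal R$ has dimension $r(r-1)+k$. The singular locus of $d\pi$ is nonempty and is locally the zero set of a determinant, so it has dimension $N-1$. Hence $k=1$ at a generic point of $\mathcal R$.

Put $Y:=UV^T+VU^T$. It has zero diagonal and rank $2r$, and $ZY+\Lambda X=0$. It is a normal, since every tangent vector $(U_1,Z_1)$ satisfies

$$\langle Y,Z_1\rangle=2\operatorname{Tr}(U^TZ_1V)=-2\operatorname{Tr}(U^TZU_1)=2\operatorname{Tr}(V^T\Lambda U_1)=0 .$$

The irreducible variety $\mathcal R$ is invariant under permutations of the indices, and $Y,\Lambda\neq0$ on it. So at a generic point all $y_{ij}$ $(i\ne j)$ and all $\Lambda_{ii}$ are nonzero.

Along a curve with tangent $(U,\Lambda)$ we have $\ddot ZV+2\Lambda U+Z\ddot V=0$ and $v_i\cdot\ddot v_i=-u_i\cdot u_i$. Therefore

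$$\langle Y,\ddot Z\rangle=-4\operatorname{Tr}(U^T\Lambda U)+2\operatorname{Tr}(V^T\Lambda\ddot V)=-6\sum_i\Lambda_{ii}\,u_i\cdot u_i .$$

For nonsingular $\Lambda$, this is a nondegenerate quadratic form on $T$. It cannot vanish on $T'$, whose codimension $\binom r2$ is less than $\frac12\dim T=\frac12n(r-1)$. So a generic point of $\mathcal R$ gives the required fold. The nonvanishing conditions persist at nearby singular points, where the kernel line varies continuously.

(ii) Here $r\ge3$, so the cone $v\cdot v=0$ is irreducible, and the only quadratic forms vanishing on it are the multiples of $v\cdot v$. Hence the matrices $vv^T$, for $v$ on this cone, span a space of dimension $m-1=n-1$. Let the rows of $V$ be $n$ generic points of the cone. Then $V$ has rank $r$, and the diagonal solutions of $V^T\Lambda V=0$ form a line, spanned by a nonsingular $\Lambda$.

Choose $U$ with $V^T\Lambda U=I$. Then $(V\ U)$ has rank $2r$, and Lemma 2.1 gives $Z\in\mathcal M$ with $ZV=0$ and $ZU=-\Lambda V$. The tangent space of $\mathcal M$ at $Z$ is $\{\dot Z\mid V^T\dot ZV=0\}$. So $\Lambda$ spans $\ker d\pi$, and $Y:=VV^T$ is a normal with no zero row. Along a curve with $\dot Z=\Lambda$, a basis of the kernel has derivative $\dot V=U+VA$ for some $A$. Hence

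$$\langle Y,\ddot Z\rangle=-2\operatorname{Tr}(V^T\Lambda\dot V)=-2r\ne0 .$$

At every singular point, a normal is orthogonal to the tangent space of $\mathcal M$, and so satisfies $ZY=0$. The other conditions are open. □

**Proposition 3.6** *If $(n,r)\ne(3,2)$, the monodromy group of $\pi$ contains a transposition.*

*Proof.* Choose a hypersurface $\mathcal B\subset\mathbb C^N$ outside which $\pi:\mathcal M\to\mathbb C^N$ is an unramified covering with all its sheets in $\mathcal N$. Take a fold as in Lemma 3.4, with cost $C_0$ and matrices $Z_0$ and (if $n>m$) $X_0$. The nearby folds map onto a piece of hypersurface contained in $\mathcal B$. After moving the fold, we may assume that $\mathcal B$ is smooth at $C_0$. Take coordinates $(\eta,y)$ centered at $C_0$ with $\mathcal B=\{\eta=0\}$. The gradient of $\eta$ at $C_0$ is proportional to $Y$.

A small loop around $\mathcal B$ exchanges the two sheets of the fold. We show that it moves no other sheet. Since $\pi$ is at most two-to-one near the fold, it suffices to show that every moved sheet converges to the fold.

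Consider a cycle of length $e>1$. On it, $\varphi$ is a convergent Laurent series in $\eta^{1/e}$, with finitely many negative powers and with coefficients holomorphic in $y$. Some exponent is not an integer, because $\varphi$ determines the sheet through (2.7) and (2.2). Let $k$ be the least exponent that occurs and is not a nonnegative integer. After moving the fold again, we may assume, for each of the finitely many cycles, that the coefficient of $\eta^k$ does not vanish at $y=0$. By (2.7), on the disc $y=0$ we have

$$X(\eta)=X_{\rm hol}(\eta)+a\,\eta^{k-1}Y+(\text{higher powers of }\eta),\qquad a\ne0,\tag{3.7}$$

where $X_{\rm hol}$ is holomorphic.

*Case 1: $k<1$.* Then $\eta^{1-k}X(\eta)\to aY$, so $\operatorname{rank}Y\le r$. This is impossible if $n>m$. If $n=m$, choose for each $i$ an index $j$ with $y_{ij}\ne0$. From $ZX=0$ and $Z_0Y=0$ we get

$$z_{ii}(\eta)=-\frac{(CX)_{ij}}{x_{ij}}\longrightarrow-\frac{(C_0Y)_{ij}}{y_{ij}}=(Z_0)_{ii}.$$

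So the sheets of the cycle converge to the fold.

*Case 2: $k>1$.* Then $(X(\eta),Z(\eta))$ has a limit $(X',Z')$, with $\operatorname{rank}X'\le r$. By (2.2) and (3.7), the coefficient of $\eta^{k-1}$ in $Z(\eta)$ is $a\Lambda'$, where $\Lambda':=-\operatorname{Diag}(C_0Y)$. No smaller nonintegral exponent occurs in $X$ or $Z$. The coefficient of $\eta^{k-1}$ in $ZX=0$ therefore gives

$$Z'Y+\Lambda'X'=0 .$$

Let $\Delta:=Z_0-Z'$, a diagonal matrix.

If $n=m$, then $\Lambda'=-\operatorname{Diag}(Z_0Y)=0$. So $\Delta Y=0$, and $\Delta=0$.

If $n>m$, the diagonal of $Z_0Y+\Lambda X_0=0$ shows that $\Lambda'=\Lambda$. Subtracting the two equations, we obtain

$$X'-X_0=\Lambda^{-1}\Delta Y .$$

The left side is symmetric and $Y$ has no zero off the diagonal, so $\Lambda^{-1}\Delta=\tau I$ for a scalar $\tau$. Hence

$$X'=(V\ U)\begin{pmatrix}I&\tau I\\ \tau I&0\end{pmatrix}(V\ U)^T ,$$

which has rank $2r$ unless $\tau=0$. Thus $(X',Z')=(X_0,Z_0)$. □

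*Proof of Theorem 3.1.* We saw in Section 2.3 that $\varphi$ generates the function field of $\mathcal N$. The inequality $|S|\ge2r$ in the proof of Proposition 3.2 shows that $\delta(3,2)=1$. In all other cases the monodromy group is doubly transitive and contains a transposition, so it contains all transpositions. By (G2), this proves the result over $\mathbb C(c)$. The group over $\mathbb Q(c)$ acts on the same roots and contains the group over $\mathbb C(c)$. □

**Corollary 3.8** *Fix $n$. For almost all integer cost matrices $C$, the face $F_C$ is a single matrix $X$, and one of the following holds.*

*(i) $X$ is a cut matrix.*

*(ii) $X$ has rank $r\ge2$, its entries generate the field $\mathbb Q(\varphi(C))$, and this field has degree $\delta(n,r)$ and Galois group $\mathfrak S_{\delta(n,r)}$.*

*Every $r\ge2$ with $\binom{r+1}2\le n$ occurs for a positive proportion of the positive integer weights.*

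*Proof.* Let $X$ be an extreme point of $F_C$, of rank $r$. Then $\binom{r+1}2\le n$ by Theorem 1.1. For generic $C$, the pair $(X,Z)$ lies in $\mathcal N$ if $r\ge2$, and $Z$ has corank one if $r=1$. So $F_C=\{X\}$ by Lemma 2.3. (This generic uniqueness is well known; cf. [AHO97].) Now apply Theorem 3.1, (G1) and Lemma 2.6. □

## 4 The degree of the optimal value

We need to know that the groups just found are large. Put

$$\gamma_r:=m!\prod_{a=1}^r\frac{(a-1)!}{(2a-1)!}.$$

For $r=2,\dots,6$ these numbers are $1,\ 2,\ 12,\ 286,\ 33592$.

**Proposition 4.1** *We have $\delta(n,r)\ge2^{n-m}\gamma_r\ge2^{n-7}$. For the largest $r$ with $\binom{r+1}2\le n$, we have $\delta(n,r)\ge n^{n/2}e^{-O(n)}$.*

*Proof.* Suppose first that $n=m$. Then $\delta(n,r)$ counts the diagonal matrices $D$ for which $C+D$ has corank $r$. We find this number by standard Schubert calculus.

The graphs of the symmetric matrices form a dense open subset of the Lagrangian Grassmannian of $\mathbb C^n\oplus\mathbb C^n$. The graphs of the diagonal matrices have closure $(\mathbb P^1)^n$. The subspaces that meet the graph of $-C$ in dimension at least $r$ form a Schubert variety $\Omega$ of codimension $m$. Adding a generic diagonal to $C$ does not change the count. So, by Kleiman's theorem [Kl74], $\Omega$ meets $(\mathbb P^1)^n$ transversally, and only at the points to be counted.

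Let $\xi_a$ be the Chern classes of the dual tautological bundle. By [Pr91], the class of $\Omega$ is the Pfaffian with entries

$$Q_{a,b}=\xi_a\xi_b+2\sum_{j=1}^b(-1)^j\xi_{a+j}\xi_{b-j}\qquad(a>b),$$

indexed by $r,\dots,1$, followed by $0$ if $r$ is odd. On $(\mathbb P^1)^n$ the total Chern class is $\prod_i(1+h_i)$, with $h_i^2=0$. Putting $h:=\sum_ih_i$, we get

$$\xi_a=\frac{h^a}{a!},\qquad Q_{a,b}=\frac{a-b}{a+b}\cdot\frac{h^{a+b}}{a!\,b!}.$$

Schur's identity $\operatorname{Pf}\big(\frac{a-b}{a+b}\big)=\prod_{a>b}\frac{a-b}{a+b}$ and $\int h^n=n!$ now give $\delta(m,r)=\gamma_r$.

Next we show that $\delta(n+1,r)\ge2\delta(n,r)$. Extend a generic cost by a node $n+1$ joined only to node $n$, with weight $1$. Each critical pair has two extensions:

$$v_{n+1}=\mp v_n,\qquad Z^\pm=(Z\oplus0)\pm(e_n\pm e_{n+1})(e_n\pm e_{n+1})^T .$$

For a kernel vector $(U,\Lambda)$ of $d\pi$, the last row of (2.5) reads $u_n\pm u_{n+1}+\Lambda_{n+1,n+1}v_{n+1}=0$. Multiplying by $v_{n+1}$ gives $\Lambda_{n+1,n+1}=0$, and then $u_{n+1}=\mp u_n$. The first $n$ rows form a kernel vector of the original pair, so the tangent vector is zero. Thus $\pi$ is locally invertible at $2\delta(n,r)$ points of one fiber, which proves the inequality.

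For $r\ge7$ we have $m\ge2(2r-1)$, and so

$$\frac{\gamma_r}{\gamma_{r-1}}=\prod_{j=0}^{r-1}\frac{m-j}{2r-1-j}\ge2^r .$$

Together with the five listed values, this gives $\gamma_r\ge2^{m-7}$ for all $r\ge2$. Finally, $\gamma_r\ge m!/(2r)^m\ge\big(\frac{r+1}{4e}\big)^m$. For the largest $r$ we have $r=\sqrt{2n}+O(1)$ and $m\ge n-r$. □

The next bound holds for every rational cost. It uses the equations of the central path, whose degrees for $n\le9$ were computed in [AZ20].

**Proposition 4.2** *For every rational cost matrix $C$, some member of $F_C$ has all its entries in one number field of degree at most $n!$.*

*Proof.* For $\epsilon>0$, the function $\epsilon\log\det(C+D)-\operatorname{Tr}D$ of the diagonal matrix $D$ has a unique maximizer $D(\epsilon)$ on the set where $C+D\succ0$, and its Hessian is negative definite. The matrix $X(\epsilon):=\epsilon(C+D(\epsilon))^{-1}$ lies in $\mathcal E_{n\times n}$ and satisfies $\langle C,X(\epsilon)\rangle\le\varphi(C)+n\epsilon$.

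The analytic function $D(\epsilon)$ is a nonsingular solution of the $n$ equations

$$\epsilon\,\partial\det(C+D)/\partial d_{ii}=\det(C+D)$$

over $\mathbb Q(\epsilon)$. They have degree at most one in each unknown, so the multihomogeneous Bézout theorem allows at most $n!$ isolated solutions. Hence $D(\epsilon)$ generates an extension of $\mathbb Q(\epsilon)$ of degree at most $n!$. The entries of $X(\epsilon)$ are bounded members of this extension. Their limits as $\epsilon\downarrow0$ lie in a residue field, of degree at most $n!$ over $\mathbb Q$, and form a member of $F_C$. □

## 5 Costs supported by a graph

Let $G$ be a 2-connected graph with $b\ge3$ nodes and edge set $E$. We now require $c_{ij}=0$ for $ij\notin E$.

**Theorem 5.1** *Suppose that $G$ is 2-connected, $b\ge5$ and $G\ne K_{2,3}$. There are an integer $d\ge\max(5,2^{b-4})$ and a nonempty open cone in $\mathbb R^E$ such that, for almost all integer weights in this cone, $\mathfrak A_d$ is a section of the Galois group of $\varphi(C)$. If $G$ is not bipartite, the cone can be chosen to consist of positive weights.*

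Rank two suffices for the proof. We describe such matrices by complex angles $\theta_i$, taken modulo $2\pi$ and modulo a common shift. The angles form an algebraic torus, with coordinates $\exp(\sqrt{-1}\,(\theta_i-\theta_1))$. Let $\Theta$ be the open subset where $\sin(\theta_i-\theta_j)\ne0$ for all $i\ne j$. The matrix $X(\theta):=(\cos(\theta_i-\theta_j))$ belongs to a critical pair with cost $C$ if and only if

$$\sum_{j:\,ij\in E}c_{ij}\sin(\theta_i-\theta_j)=0\qquad\text{for every node }i.\tag{5.2}$$

Let $\mathcal P_G\subset\mathbb C^E\times\Theta$ be the set of solutions. The equations say that the numbers $c_{ij}\sin(\theta_i-\theta_j)$ form a circulation. So $\mathcal P_G$ is isomorphic to the product of $\Theta$ and the cycle space of $G$. It is smooth, irreducible, defined over $\mathbb Q$, and of dimension $|E|$. This description also applies when there are parallel edges.

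We first study (5.2) near a cut matrix. Let $H$ be a graph with two distinguished nodes $u,v$, such that adding a new edge $uv$ gives a 2-connected graph $H^+$. For weights $g$ on $H$, let $L(g)$ be the Laplacian matrix. Suppose that it becomes nonsingular when the rows and columns $u,v$ are deleted, as it does for generic $g$. Let $p$ be the potential defined by $p_u=1$, $p_v=0$ and $(L(g)p)_i=0$ for $i\ne u,v$. The effective conductance is

$$\kappa(g):=p^TL(g)p=(L(g)p)_u .$$

**Lemma 5.3** *(i) The $p_i$ are pairwise distinct members of $\mathbb Q(g)$, and $\partial\kappa/\partial g_{ij}=(p_i-p_j)^2$.*

*(ii) For small $\epsilon$, the system*

$$\psi_u=\epsilon,\qquad\psi_v=0,\qquad\sum_jg_{ij}\sin(\psi_i-\psi_j)=0\quad(i\ne u,v)$$

*has a unique small solution $\psi=\epsilon p+O(\epsilon^2)$. Its Taylor coefficients lie in $\mathbb Q(g)$, and $\sum_jg_{uj}\sin(\psi_u-\psi_j)=\kappa\epsilon+O(\epsilon^2)$.*

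*Proof.* By [LEC67], we can give the nodes distinct values in $[0,1]$, with $1$ at $u$ and $0$ at $v$, so that every other node has a higher and a lower neighbor. Then every edge of $H$ lies on a decreasing path from $u$ to $v$. Adding these paths gives a flow that is positive on all edges. Divide the flow on each edge by the difference of the values at its ends. For these weights, $p$ is the given assignment, so the $p_i$ are distinct. The derivative formula holds because $p$ is a stationary point of $x^TL(g)x$ under the two boundary conditions. Part (ii) is the implicit function theorem. □

Put $K_G:=\mathbb C(c_e\mid e\in E)$. Let $L_G$ be the field generated on $\mathcal P_G$ by the weights and the entries of $X(\theta)$, and write $\varphi$ for $\langle C,X(\theta)\rangle\in L_G$.

**Lemma 5.4** *There is a nonempty open cone in $\mathbb R^E$ on which $F_C=\{X(\theta)\}$ with $(c,\theta)\in\mathcal P_G$. It can be chosen to consist of positive weights if $G$ is not bipartite. Moreover, $\mathcal P_G$ dominates $\mathbb C^E$, and $L_G=K_G(\varphi)$ is a finite extension of $K_G$.*

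*Proof.* Take a spanning tree, a proper 2-coloring $\sigma\in\{-1,1\}^b$ of it, and an edge $uv$ outside it. If $G$ is not bipartite, choose this edge with $\sigma_u=\sigma_v$. Let $H:=G-uv$ and write $c_{ij}=-\sigma_i\sigma_jg_{ij}$. Choose generic positive weights $c$ on $H$ that are small outside the tree. Then $L(g)$, formed on $H$, is positive semidefinite of corank one, and the $p_i$ are distinct. Put $g_{uv}:=-s$ with $s>0$, so that $c_{uv}>0$ in the nonbipartite case.

Changing the signs of rows and columns according to $\sigma$ preserves the elliptope and shifts angles by multiples of $\pi$. So we may continue with $c=-g$.

The matrix (2.2) attached to $X=J$ is $L(g)-s(e_u-e_v)(e_u-e_v)^T$. We have $x^TL(g)x\ge\kappa(x_u-x_v)^2$, with equality exactly on the span of $p$ and the all ones vector. Hence $J$ is not optimal for $s>\kappa$. For $s=\kappa$ it is optimal, and the attached matrix has this span as its kernel. A quadratic polynomial that equals $1$ at three distinct numbers $p_i$ is constant, so $F_C=\{J\}$ for $s=\kappa$.

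Let $s$ be slightly larger than $\kappa$. Every $X\in F_C$ is near $J$ and differs from it, so it is not a cut matrix. Its matrix $Z$ has corank at most two. Hence $X=X(\theta)$ for a small nonconstant real solution $\theta$ of (5.2), with $\theta_v=0$. By Lemma 5.3, $\theta=\epsilon p+O(\epsilon^2)$ with $\epsilon\ne0$, and so $\theta\in\Theta$. Three pairwise nonparallel vectors in the plane satisfy the spanning condition of Lemma 2.3. That lemma gives the open cone, and dominance follows.

By (5.2), $\partial\varphi/\partial c_{ij}=2x_{ij}$ for $ij\in E$. So, by (2.2), the entries of $Z$ lie in $K_G(\varphi)$. The linear system $ZX=0$, $x_{ii}=1$ has a unique symmetric solution at the point just constructed, hence at a generic point of $\mathcal P_G$. Thus all entries of $X$ lie in $K_G(\varphi)$. □

Let $\Gamma(G)$ be the Galois group of $L_G/K_G$.

**Lemma 5.5** *If $G'$ is a 2-connected spanning subgraph of $G$, then $\Gamma(G')$ is a section of $\Gamma(G)$.*

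*Proof.* We may assume that $G'=G-e$. Then $\mathcal P_{G'}$ is the irreducible divisor $c_e=0$ of the smooth variety $\mathcal P_G$, and so it defines a discrete valuation. The residue field of $K_G$ is $K_{G'}$, by the dominance in Lemma 5.4. The residue field of $L_G$ contains $L_{G'}$. Apply (G3). □

**Proposition 5.6** *Suppose that $b\ge5$, that $G\ne K_{2,3}$, and that $G$ has a node of degree two. Suppose also that $G$ is one of $C_5,\ C_6,\ K_{1,1,3},\ K_{2,4}$, or that $G$ is nonbipartite with $b=6$, or that $b\ge7$. Then $\mathfrak A_d$ is a section of $\Gamma(G)$ for some $d\ge\max(5,2^{b-4})$.*

*Proof.* Let $w$ have degree two, with neighbors $u,v$, and let $H:=G-w$. Then $H^+$ is 2-connected. Let $t$ be the weight of its new edge, and let $K$ be the field of complex rational functions of the weights on $H$. On $\mathcal P_{H^+}$ consider the functions

$$x:=\cos(\theta_u-\theta_v),\qquad y:=1/t^2 .$$

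**Claim 5.7** *The functions $x,y$ satisfy an absolutely irreducible equation $\Psi(x,y)=0$ over $K$, of degree $d\ge\max(5,2^{b-4})$.*

*Proof.* Let $\sigma$ be one of the $2^{b-3}$ sign vectors on the nodes of $H$ with $\sigma_u=\sigma_v=1$. Apply Lemma 5.3 with $g_{ij}:=\sigma_i\sigma_jc_{ij}$, and denote the potential and the conductance by $p^\sigma$ and $\kappa_\sigma$. Put $\theta_i:=\psi_i$ if $\sigma_i=1$, and $\theta_i:=\psi_i+\pi$ otherwise. Define $t$ by equation (5.2) at $u$. The equation at $v$ follows, since all the equations add up to zero. As the $p_i^\sigma$ are distinct, we obtain a point of $\mathcal P_{H^+}$ with coordinates in $K((\epsilon))$, at which

$$x=\cos\epsilon,\qquad t=-\kappa_\sigma+O(\epsilon).$$

This point has transcendence degree at least $|E(H)|+1=\dim\mathcal P_{H^+}$. So it embeds the function field of $\mathcal P_{H^+}$ in $K((\epsilon))$. That function field therefore has transcendence degree one over $K$, and $K$ is algebraically closed in it. Hence the irreducible equation $\Psi$ between $x$ and $y$ is absolutely irreducible.

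The polynomial $\Psi$ does not depend on $\sigma$. Putting $\epsilon=0$, we find

$$\Psi(1,\kappa_\sigma^{-2})=0\qquad\text{for all }\sigma .$$

Suppose that $\kappa_\sigma=\lambda\kappa_\tau$ with $\lambda=\pm1$. Differentiating with respect to $c_{ij}$ gives

$$\sigma_i\sigma_j(p_i^\sigma-p_j^\sigma)^2=\lambda\tau_i\tau_j(p_i^\tau-p_j^\tau)^2 .$$

Both squares are positive for generic real weights, so $\sigma_i\sigma_j=\lambda\tau_i\tau_j$ on every edge of the connected graph $H$. If $\lambda=1$, then $\sigma=\tau$. If $\lambda=-1$, then $\sigma$ determines $\tau$, and the products $\sigma_i\tau_i$ extend to a proper 2-coloring of $G$.

Thus the line $x=1$ contains at least $2^{b-4}$ affine points of the curve $\Psi=0$, and at least $2^{b-3}$ if $G$ is not bipartite. The curve is not this line, as $x$ is not constant. This proves the claim except for the four named graphs, for which it gives four points. For these graphs we show that the point at infinity of the line is a fifth point of the curve.

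If $G$ is $K_{1,1,3}$ or $K_{2,4}$, then $H$ is 2-connected. The divisor $t=0$ is $\mathcal P_H$, which dominates the weights on $H$. At its generic point, $x$ is finite and $y$ is infinite.

If $G$ is $C_5$ or $C_6$, then $H$ is a path with $\ell\ge3$ edges. Let $\theta_e$ be the angle differences along it. The equations read

$$c_e\sin\theta_e=f=-t\sin(\theta_u-\theta_v)$$

for a parameter $f$. Let $f\to\infty$ on the branch where every $\exp(\sqrt{-1}\,\theta_e)$ has order $f$. Then $x$ has order $f^\ell$ and $y$ has order $f^{2\ell-2}$, so $y/x\to\infty$. □

We return to $\mathcal P_G$. Put $a:=c_{uw}$, $a':=c_{vw}$, $A:=\theta_u-\theta_w$ and $B:=\theta_w-\theta_v$. The equation at $w$ is $a\sin A=a'\sin B$. Replacing the path $uwv$ by an edge of weight $t:=a\sin A/\sin(A+B)$ gives a point of $\mathcal P_{H^+}$. The identity

$$\sin^2(A+B)=\sin^2A+\sin^2B+2\sin A\sin B\cos(A+B)$$

becomes

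$$y=\alpha+\beta x,\qquad\text{where}\quad\alpha:=\frac1{a^2}+\frac1{a'^2},\quad\beta:=\frac2{aa'} .$$

So $x\in L_G$ is a root of $\Psi(x,\alpha+\beta x)$.

Let $k$ be the algebraic closure of $K$. By (G4), this polynomial has Galois group $\mathfrak S_d$ over $k(\alpha,\beta)$. The field $k(a,a')$ arises by adjoining $\sqrt{\alpha+\beta}$ and $\sqrt{\alpha-\beta}$, an abelian extension. So the group over $k(a,a')$, and hence the group over $K_G$, contains $\mathfrak A_d$. In particular the polynomial is irreducible over $K_G$, and its splitting field lies in the normal closure of $L_G$. □

*Proof of Theorem 5.1.* Let $G'$ be a minimal 2-connected spanning subgraph of $G$. It has a node of degree two [Di67]. Proposition 5.6 applies to it if $b\ge7$, or if $b=6$ and $G'$ is not bipartite.

If $b=6$ and $G'$ is bipartite, then $G'$ is $K_{2,4}$, or it is $K_{3,3}$ minus a matching and so, by minimality, $C_6$. If $b=5$, then $G'$ is $C_5$ or $K_{2,3}$. In the latter case $G$ has a further edge, and so contains $K_{1,1,3}$ or $C_5$.

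In every case Proposition 5.6 applies to a spanning subgraph. By Lemma 5.5, $\mathfrak A_d$ is a section of $\Gamma(G)$ for some $d\ge\max(5,2^{b-4})$. By Lemma 5.4, it is a section of the Galois group of $\varphi$ over $\mathbb Q(c)$, and $\varphi$ gives the optimal value on the required cone. Apply (G1). □

## 6 Consequences for exact optimization

For a graph $G$, let $\omega(G)$ be the least $d$ such that $\varphi(C)$ is $d$-solvable for all rational weights on $G$. Define $\omega_+(G)$ in the same way for nonnegative weights.

The value $\varphi(C)$ is the sum of the values of the blocks of $G$. Indeed, two correlation matrices that share one index $v$ can be joined by putting $x_{ij}:=x_{iv}x_{vj}$. On a bipartite block with nonnegative weights, a cut matrix is optimal.

**Theorem 6.1** *(i) If the largest block of $G$ has $b\ge6$ nodes, then*

$$2^{b-4}\le\omega(G)\le b!.$$

*(ii) If the largest nonbipartite block of $G$ has $b\ge6$ nodes, then the same bounds hold for $\omega_+(G)$.*

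*(iii) We have $\omega_+(K_n)\ge n^{n/2}e^{-O(n)}$.*

*Proof.* For the upper bounds, apply Proposition 4.2 to each block, or to each nonbipartite block. For the lower bounds in (i) and (ii), apply Theorem 5.1 and Lemma 2.4 to the block in question, with zero weights elsewhere. Part (iii) follows from Corollary 3.8, Proposition 4.1 and Lemma 2.4. □

Any member of $F_C$ yields $\varphi(C)$ by arithmetic operations. The eigenvalues of a $d\times d$ matrix are roots of a polynomial of degree $d$, and bases of its eigenspaces are then found by elimination. So we obtain the following answer to the question of [LP96].

**Corollary 6.2** *Let $d\ge2$. Consider a procedure that starts from the entries of $C$ and rational constants, and uses finitely many arithmetic operations, comparisons, extractions of roots of polynomials of degree at most $d$, and eigenvalue computations for matrices of order at most $d$. If it returns a member of $F_C$ for every nonnegative integer $n\times n$ cost matrix, then $d\ge n^{n/2}e^{-O(n)}$, however many steps it is allowed.* □

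## 7 The elliptope $\mathcal E_{4\times4}$ and solvability by radicals

**Proposition 7.1** *We have $\delta(4,2)=6$. Hence, for almost all integer $4\times4$ cost matrices, either a cut matrix is optimal or $\varphi(C)$ has Galois group $\mathfrak S_6$.*

*Proof.* For generic $C$, the matrices $Z=C+D$ of rank two form a smooth curve. Its tangent line at $Z$ is the set of diagonal $\Lambda$ with $V^T\Lambda V=0$, where the columns of $V$ span $\ker Z$. The minor with rows $1,2,3$ and columns $1,2,4$ gives

$$(c_{34}z_{11}-c_{13}c_{14})(c_{34}z_{22}-c_{23}c_{24})=(c_{12}c_{34}-c_{13}c_{24})(c_{12}c_{34}-c_{14}c_{23}).$$

Similar equations hold for $z_{33}$ and $z_{44}$. So the curve is parametrized by $s:=z_{11}$, with

$$z_{jj}=\text{constant}+\frac{\rho_j}{s-s_j}\qquad(j=2,3,4),$$

where the $\rho_j$ are nonzero and the $s_j$ are distinct.

A matrix $X=VRV^T$ with unit diagonal exists if and only if the trace vanishes on the tangent line. It is then unique. It has rank two, because the matrices $Z$ attached to cut matrices have corank one. Thus the critical pairs correspond to the solutions of

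$$\sum_{j=2}^4\frac{\rho_j}{(s-s_j)^2}=1 .$$

The left side is a rational function of degree six. Multiplying the first row and column of $C$ by $\lambda$, and rescaling $s$, replaces the right side by $\lambda^2$. So there are six distinct solutions for generic $C$. The last statement is Corollary 3.8. □

**Theorem 7.2** *Let $G$ be a graph without isolated nodes.*

*(i) The value $\varphi(C)$ is expressible by radicals for all rational weights on $G$ if and only if every block of $G$ is one of $K_2,\ K_3,\ C_4,\ K_4-e,\ K_{2,3}$.*

*(ii) It is expressible by radicals for all nonnegative rational weights if and only if every block is bipartite, $K_3$ or $K_4-e$.*

*Proof.* Any block outside the list in (i) is $K_4$ or satisfies the hypotheses of Theorem 5.1. So necessity, in both parts, follows from that theorem, Proposition 7.1 and Lemmas 2.4 and 2.6.

For sufficiency, it is enough to treat $K_4-e$ and $K_{2,3}$, since the other graphs on the list are subgraphs of $K_4-e$. The graph $K_4-e$ consists of an edge $uv$ and two paths of length two from $u$ to $v$. The graph $K_{2,3}$ consists of three such paths. Let $a_j,a_j'$ be the weights on the $j$-th path. Optimizing the unit vectors at the middle nodes for fixed $x=x_{uv}$ gives

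$$\tfrac12\varphi(C)=\min_{-1\le x\le1}\Big(c_{uv}x-\sum_j\sqrt{a_j^2+a_j'^2+2a_ja_j'x}\Big).$$

In both cases the derivative on $(-1,1)$ is a sum of three terms $q_j=\beta_j/\sqrt{\ell_j(x)}$. Here $\beta_j\in\mathbb Q$, and $\ell_j\in\mathbb Q[x]$ has degree at most one and is positive on $(-1,1)$. The expression

$$(\ell_1\ell_2\ell_3)^2\prod_{\pm,\pm}(q_1\pm q_2\pm q_3)$$

is a rational polynomial of degree at most four.

If this polynomial is nonzero, the minimum is attained at one of its roots or at $\pm1$. If it is zero, then $q_1\pm q_2\pm q_3$ vanishes identically for some choice of signs. The functions $\ell_j^{-1/2}$ with nonproportional $\ell_j$ are linearly independent, so the nonzero $q_j$ are all proportional. The objective is then monotone, and the minimum is attained at $\pm1$. In every case $\varphi(C)$ is expressible by radicals. □
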